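\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zl}{\underline{z}}
\newcommand{\zu}{\overline{z}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Priority-Based Load Shedding at the Speed of\\ Average Consensus over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In priority-based load shedding, $n$ regions must find the threshold at which their cumulative criticality function (CCF) reaches a power deficit. Evaluating the CCF at one point takes one run of average consensus. We ask whether finding the threshold must take longer, and show that the answer depends on whether a message can hold the load table of a single region. If it can, with room for logarithmically many more entries, a randomized token algorithm finds the threshold with a convergence exponent arbitrarily close to that of linear consensus on the same time-varying network. It also provides a safe shedding decision at every round. On bounded-degree expanders with integer data, it is exact after $O(\log n)$ rounds, which is optimal and improves on the $O(\log^2 n/\log\log n)$ rounds of search-based methods. Conversely, if messages have $b$ words and tables have $b\log^5 n$ loads, every algorithm needs $\Omega(\log^2 n/\log(b\log n))$ rounds on every bounded-degree graph. On expanders, this is tight for $b\geq\log n$.
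\end{abstract}

\section{INTRODUCTION}
After a sudden loss of generation, a power system has little time to disconnect enough load, and it should disconnect its least critical loads first. Aghajan, Jimenez-Aparicio, Ropp, and Poveda \cite{AJRP} formulated this task for regions that know only their own loads and communicate over a time-varying network. Their cumulative criticality function (CCF) $f(z)$ is the total load of criticality at most $z$. The regions must find the smallest $z^*$ at which $f$ reaches the deficit $P$.

For a fixed $z$, the number $f(z)-P$ is a sum of local terms, so one run of average consensus tests whether the threshold $z$ sheds enough. A search for $z^*$ appears to need many such tests in sequence. This paper asks when the whole search can be completed in the time of one test.

\subsection{Literature Review}
The algorithm of \cite{AJRP} applies consensus with diminishing step sizes to a Lipschitz surrogate of the CCF. It needs a lower bound on the gaps between criticality values. Finite-time convergence is established when $f(z^*)>P$, with no bound on the time.

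The threshold $z^*$ is a weighted quantile. Related quantile iterations for fixed graphs appear in \cite{LTS,ZV}, and the iteration bounds of \cite{ZV} also depend on the gaps between values. Kempe, Dobra, and Gehrke \cite{KDG} compute exact quantiles through logarithmically many successive averaging runs. For unit weights and uniform gossip on the complete graph, Haeupler, Mohapatra, and Su \cite{HMS} reduced the resulting $O(\log^2 n)$ rounds to $O(\log n)$, using $O(\log n)$-bit messages. This is the closest earlier result. It relies on the ability of each node to sample a uniformly random node in every round.

On a fixed graph of diameter $D$ with one value per node, Kuhn, Locher, and Wattenhofer \cite{KLW} obtain $O(D\log_D n)$ rounds. They prove a matching bound for a restricted class of algorithms on a particular graph. On a bounded-degree expander, averaging takes $O(\log n)$ rounds, whereas their method takes $O(\log^2 n/\log\log n)$. Testing polylogarithmically many thresholds per averaging run gives the same bound. We know of no better earlier bound for general expanders with messages of polylogarithmic size.

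Several of our tools have precedents. Keeping a window of candidates and only counting the rest goes back to Munro and Paterson \cite{MP}. Surviving candidates are duplicated in \cite{HMS}, and shrinking quantizer ranges are used for scalar consensus in \cite{CBZ}. Our variance estimate is a discounted form of the local $2$-divergence bound from discrete load balancing \cite{FS,SS}. The lower bound adapts the round-by-round argument of Nisan and Wigderson \cite{NW}. Pointer chasing on trees has previously been reduced to selection in the streaming model \cite{CCM}.

\subsection{Contributions}
Suppose that each region has at most $k$ loads.

First, we give an algorithm that averages all values of the CCF at once, while storing only the part near the threshold. If linear consensus has error of order $\rho^t$, then, for any fixed $\alpha\in(0,1)$, each region brackets $z^*$ between the thresholds of two deficits that differ from $P$ by order $\rho^{\alpha t}$. Messages contain $O(k)$ entries plus a logarithmic number of extra ones. The gaps between criticality values play no role, and the case $f(z^*)=P$ is included. On time-varying expanders, this gives the exact threshold in $O(\log n)$ rounds. On fixed expanders with $k=O(1)$, it gives $O(\log n\,(\log\log n)^2)$ rounds even with $O(\log n)$-bit messages, the model of \cite{KLW}.

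Second, we show that the dependence on $k$ cannot be removed. Once tables exceed messages by a polylogarithmic factor, repeated averaging is optimal on expanders among all randomized algorithms. A two-party argument cannot show this for polylogarithmic $k$, so we distribute the hard instance over polynomially many regions.

\subsection{Organization}
Section~\ref{sec:prelim} describes the model. Section~\ref{sec:main} presents the algorithm and the two theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:exp} applies them to expanders, and Section~\ref{sec:concl} concludes. The proofs of the lemmas are in the Appendix.

\section{PRELIMINARIES AND PROBLEM FORMULATION}\label{sec:prelim}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $e$ for the all-one vector, and $\bar x$ for the average of the entries of $x$. The left limit of a function $F$ at $z$ is $F(z-)$, and $\inf\emptyset=+\infty$. The symbol $\log$ denotes the logarithm to base $2$. A \emph{word} consists of $\lceil\log n\rceil$ bits.

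\subsection{The Load-Shedding Problem}
Region $j\in[n]$ holds a possibly empty set $\LL_j$ of at most $k$ loads, which we call its \emph{table}. Following \cite{AJRP}, $\ell$ denotes both a load and its positive size, and $C(\ell)\in[0,1]$ is its criticality. The local CCFs, the global CCF, and its inverse are
\[
f_j(z)=\sum_{\ell\in\LL_j:\,C(\ell)\leq z}\ell,\qquad f=\sum_{j=1}^n f_j,\qquad Q(x)=\inf\{z\in\R: f(z)\geq x\}.
\]
Region $j$ also holds a share $p_j$ of the deficit $P=\sum_j p_j$.

\begin{assumption}\label{as:data}
We have $0<P\leq f(1)$, and $\sum_j(f_j(1)+|p_j|)^2\leq\Lambda^2$ for a known $\Lambda>0$.
\end{assumption}

The task is to shed the loads with $C(\ell)\leq z^*$, where $z^*=Q(P)$. For distinct criticalities, this is the smallest set that covers the deficit and respects the priorities. The \emph{margin}
\[
\eps^*=P-f(z^*-)
\]
is always positive, and it is at least $1$ for integer loads and deficits.

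\subsection{The Communication Network}
Communication proceeds in rounds $t=0,1,\dots$, governed by doubly stochastic matrices $W(t)=[w_{ij}(t)]$. Region $j$ knows column $j$ of $W(t)$ in round $t$, and it can send to region $i$ if $w_{ij}(t)>0$. The sequence $\{W(t)\}$ is fixed independently of the random choices of the regions. Let $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(t,t)=I$.

\begin{assumption}\label{as:net}
There are known constants $\Gamma\geq1$ and $\rho\in[1/2,1)$ such that, for all $x\in\R^n$ and $t\geq s\geq 0$,
\[
\|\Phi(t,s)x-\bar xe\|_\infty\leq\Gamma\rho^{t-s}\|x\|_2 .
\]
\end{assumption}

\begin{remark}
This covers the networks of \cite{AJRP}. Suppose that the diagonal entries are positive, that all positive entries are at least $\gamma$, and that the union of the graphs over each successive block of $B$ rounds is strongly connected. Then $\|x-\bar xe\|_2^2$ never increases, and it contracts by a factor $1-\gamma/(2n^2)$ over each block \cite[Lemmas 1, 3, and 5]{NOOT}. Hence Assumption~\ref{as:net} holds with $\Gamma=2$ and $\rho=(1-\gamma/(2n^2))^{1/(2B)}$.
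\end{remark}

Linear consensus started from $x_j=f_j(z)-p_j$, and multiplied by $n$, gives each region the single number $f(z)-P$ with error at most
\begin{equation}\label{eq:bench}
n\Gamma\Lambda\rho^t .
\end{equation}
This is our benchmark. We ask whether $z^*$ can be located at the same rate without transmitting the global CCF, which may have $nk$ jumps.

\section{MAIN RESULTS}\label{sec:main}
\subsection{A Token-Based Load-Shedding Algorithm}
\begin{definition}
A \emph{token} is a pair $(a,c)$ consisting of a weight $a>0$ and a criticality $c$. At the start of round $t$, region $j$ holds a scalar $y_j(t)$ and a finite multiset of tokens. Its \emph{residual CCF} is
\[
F_j(z,t)=y_j(t)+\sum_{(a,c)\text{ held by }j:\ c\leq z}a .
\]
\end{definition}

Fix $\alpha\in(0,1)$ and a resolution $K\geq2$, and set
\begin{equation}\label{eq:sched}
\delta_t=2\Gamma\Lambda\rho^{\alpha t},\qquad q_t=\delta_t/K,\qquad \eps_t=2n\delta_t=4n\Gamma\Lambda\rho^{\alpha t}.
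\end{equation}
Algorithm~\ref{alg} starts from $F_j(\cdot,0)=f_j-p_j$. In each round, it keeps the part of $F_j$ with values in $[-3\delta_t,3\delta_t]$, represents this part by tokens of weight at most $q_t$, and performs a consensus step in expectation. The outputs of region $j$ at time $t$ are
\[
\zl_j(t)=\inf\{z:F_j(z,t)\geq-\delta_t\},\qquad \zu_j(t)=\inf\{z:F_j(z,t)\geq\delta_t\}.
\]

\begin{algorithm}[t]
\caption{Token-based load shedding at region $j$}\label{alg}
\begin{algorithmic}[1]
\State Set $y_j\gets-p_j$, and create a token $(\ell,C(\ell))$ for each $\ell\in\LL_j$.
\For{$t=0,\dots,T-1$}
\State \textbf{Split:} while some token $(a,c)$ has $a>q_t$, replace it by two tokens $(a/2,c)$.
\State Sort the tokens by criticality, breaking ties in any way. Call their weights $a_1,\dots,a_N$.
\State Set $\sigma_l\gets y_j+a_1+\dots+a_l$ for $0\leq l\leq N$.
\State \textbf{Trim below:} remove each token $l$ with $\sigma_l\leq-3\delta_t$, and add its weight to $y_j$.
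\State \textbf{Trim above:} delete each token $l$ with $\sigma_{l-1}\geq3\delta_t$.
\State \textbf{Mix:} send $w_{ij}(t)y_j$ to each $i$, including $j$, and route the remaining tokens by rule (I) or (B).
\State Replace $y_j$ by the sum of the scalars received, and hold the tokens received.
\EndFor
\end{algorithmic}
\end{algorithm}

A token is \emph{whole} if it is an original load, and a \emph{fragment} if it results from a split. Let $\tilde F_j(\cdot,t)$ be the residual CCF after trimming in round $t$.

\begin{lemma}\label{lem:trim}
For every $z$, the numbers $F_j(z,t)$ and $\tilde F_j(z,t)$ are equal, or both at most $-3\delta_t$, or both at least $3\delta_t$. After trimming, the tokens of region $j$ weigh at most $7\delta_t$ in total, and at most $14K$ of them are fragments.
\end{lemma}

\begin{lemma}\label{lem:deal}
Consider tokens of weight at most $q$, of which $N_0$ are whole. For any integer $d\geq1$, they can be divided into $d$ bundles with the following properties. Each bundle has at most $\lceil N_0/d\rceil$ whole tokens. For every $z$, the total weights of criticality at most $z$ in any two bundles differ by at most $4q$.
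\end{lemma}

We consider two routing rules, each using fresh randomness in every region and round.
\begin{itemize}
\item[(I)] \emph{Independent routing.} Each token at $j$ independently moves to $i$ with probability $w_{ij}(t)$.
\item[(B)] \emph{Balanced routing.} This rule applies when all $w_{ij}(t)$ are multiples of $1/d$. Region $j$ then has $d$ ports, of which $d\,w_{ij}(t)$ lead to $i$. It forms the bundles of Lemma~\ref{lem:deal} and assigns them to its ports by a uniformly random bijection.
\end{itemize}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{as:data} and \ref{as:net} hold. Fix a horizon $T\geq1$ and $\beta\in(0,1)$, and put $\lambda=\ln(7nT^2/\beta)$. Run Algorithm~\ref{alg} with rule (I) and
\begin{equation}\label{eq:KI}
K\geq\frac{232\,\Gamma^2\lambda}{1-\alpha},
\end{equation}
or with rule (B) and, for some integer $r\geq0$,
\begin{equation}\label{eq:KB}
K\geq8d\rho^{-\alpha r}\Big(r+3\Gamma\rho^{r}\sqrt{\lambda/(1-\alpha)}\Big).
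\end{equation}
Then, with probability at least $1-\beta$, the following statements hold.
\begin{enumerate}[(a)]
\item For all $j\in[n]$ and $0\leq t\leq T$,
\begin{equation}\label{eq:bracket}
Q(P-\eps_t)\leq\zl_j(t)\leq z^*\leq\zu_j(t)\leq Q(P+\eps_t).
\end{equation}
In particular, $\zl_j(t)=z^*$ whenever $t\leq T$ and
\[
t>\frac{\ln(4n\Gamma\Lambda/\eps^*)}{\alpha\ln(1/\rho)} .
\]
\item In each round, each region routes at most $2k+15K$ tokens under (I), and at most $k+d+14K$ tokens under (B).
\end{enumerate}
The token bound for (B) holds in every execution.
\end{thm}

Compared with \eqref{eq:bench}, the error $\eps_t$ loses only a factor $4$ and the factor $\alpha$ in the exponent.

\begin{remark}
On the event \eqref{eq:bracket}, the regions can act at any deadline $t\leq T$. If each region sheds up to $\zu_j(t)$, the deficit is covered, and every disconnected load would also be shed for the deficit $P+\eps_t$. Loads up to $\zl_j(t)$ can be disconnected earlier, since they belong to the exact solution. A region that sees $\zl_j(t)=\zu_j(t)$ knows $z^*$. If $\sum_jp_j$ only estimates the true deficit to within a known $\eps'$, running the algorithm with shares $p_j+\eps'/n$ covers the true deficit, provided the enlarged deficit is feasible.
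\end{remark}

\begin{remark}
The algorithm needs no identifiers and uses criticalities only through comparisons. In contrast to \cite{AJRP}, it is randomized, needs bounds on the network size and mixing rate, keeps the shares $p_j$ fixed during a run, and reveals individual loads to other regions. The constants in \eqref{eq:KI} and \eqref{eq:KB} are not optimized, so the savings are asymptotic.
\end{remark}

\subsection{A Lower Bound for Large Load Tables}
The messages of Algorithm~\ref{alg} grow with $k$. The next theorem shows that no algorithm can keep the same speed with much shorter messages.

\begin{thm}\label{thm:lower}
For every $\Delta\geq2$ there exist $c>0$ and $n_0$ such that the following holds. Let $\mathcal G$ be any fixed connected graph with $n\geq n_0$ vertices and maximum degree at most $\Delta$. Let $1\leq b\leq n^{1/5}$ and $k\geq b\log^5n$. Consider a randomized $T$-round algorithm that sends at most $b$ words per round in each direction of each link. Suppose that, on every instance, with probability at least $2/3$, every region identifies which of its loads satisfy $C(\ell)\leq z^*$. Then
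\[
T\geq c\,\frac{\log^2n}{\log(b\log n)} .
\]
The bound already holds for integer loads of total size at most $n$, an integer deficit, and distinct criticalities in $\{1/n,\dots,1\}$. It holds even if the regions share randomness and all know $\mathcal G$, $P$, and every criticality.
\end{thm}

\section{ANALYSIS AND PROOFS}\label{sec:proofs}
\subsection{Auxiliary Results}
We use two standard inequalities for a finite sum $S$ of martingale differences. If the differences have absolute value at most $R$ and their conditional variances sum to at most $V$, then \cite{Freedman}
\begin{equation}\label{eq:freedman}
\Pr(|S|\geq x)\leq2\exp\Big(-\frac{x^2}{2V+2Rx/3}\Big).
\end{equation}
If their absolute values are bounded by constants whose squares sum to at most $V$, then \cite{Azuma}
\begin{equation}\label{eq:azuma}
\Pr\big(|S|>\sqrt{2\lambda V}\big)\leq2\exp(-\lambda).
\end{equation}

The next lemma bounds the accumulated effect of routing errors, without any dependence on $n$ or $1/(1-\rho)$.

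\begin{lemma}\label{lem:var}
Fix $i\in[n]$ and $t\geq1$. For $0\leq s\leq t$, let $\phi_s^T$ be row $i$ of $\Phi(t,s)-ee^T/n$. Then $\|\phi_s\|_2\leq\Gamma\rho^{t-s}$, and $\phi_s(j)=\sum_lw_{lj}(s)\phi_{s+1}(l)$ for $s<t$. Moreover, the variances
\[
V_{j,s}=\sum_{l}w_{lj}(s)\big(\phi_{s+1}(l)-\phi_s(j)\big)^2
\]
satisfy, for $0\leq r<t$,
\begin{equation}\label{eq:var}
\sum_{s=0}^{t-r-1}\delta_s^2\sum_{j}V_{j,s}\leq\frac{4\Gamma^2}{1-\alpha}\,\rho^{2(1-\alpha)r}\delta_t^2 .
\end{equation}
\end{lemma}

Trimming does not preserve $\sum_jF_j(z,t)$, even at $z=z^*$. We therefore follow a suitable point inside the jump of each $F_j$ at the threshold. The sum of these points is preserved.

\begin{prop}\label{prop:track}
In the setting of Theorem~\ref{thm:upper}, fix $0\leq\tau\leq T$ and $P'\in(0,f(1)]$ with $|P'-P|\leq\eps_\tau$. Put $\mu=(P'-P)/n$ and $\zeta=Q(P')$. With probability at least $1-2n\tau\exp(-\lambda)$, for all $j$ and all $t\leq\tau$,
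\[
F_j(\zeta-,t)<\mu+\delta_t\qquad\text{and}\qquad F_j(\zeta,t)>\mu-\delta_t .
\]
\end{prop}

\emph{Proof:} We construct vectors $X(t)\in\R^n$, used only in the analysis, and show that they stay close to $\mu e$.

\emph{Step 1: The auxiliary process.} Since $f(\zeta-)<P'\leq f(\zeta)$, there is $\theta\in[0,1]$ with $(1-\theta)f(\zeta-)+\theta f(\zeta)=P'$. Set
\[
X_j(0)=(1-\theta)f_j(\zeta-)+\theta f_j(\zeta)-p_j .
\]
Then $X(0)$ has average $\mu$, and $\|X(0)\|_2\leq\Lambda$. Call round $s$ \emph{good} if $\|X(s')-\mu e\|_\infty<\delta_{s'}$ for all $s'\leq s$. Round $0$ is good by Assumption~\ref{as:net}. The relation
\begin{equation}\label{eq:inv}
F_j(\zeta-,t)\leq X_j(t)\leq F_j(\zeta,t)\qquad\text{for all }j
\end{equation}
holds at $t=0$, and the construction will ensure it whenever round $t-1$ is good.

Suppose that round $s<\tau$ is good. Then \eqref{eq:inv} holds at time $s$, and $|X_j(s)|<|\mu|+\delta_s\leq3\delta_s$. By Lemma~\ref{lem:trim}, \eqref{eq:inv} also holds with $\tilde F_j$ in place of $F_j$. Choose $\theta_j\in[0,1]$, as a function of the history before routing, such that
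\[
X_j(s)=(1-\theta_j)\tilde F_j(\zeta-,s)+\theta_j\tilde F_j(\zeta,s).
\]
Define the \emph{marked weight} of a remaining token $(a,c)$ at $j$ to be $a$ if $c<\zeta$, $\theta_ja$ if $c=\zeta$, and $0$ if $c>\zeta$. Thus $X_j(s)$ is the scalar of region $j$ after trimming, plus the marked weight of its tokens.

Let $X_i(s+1)$ be $y_i(s+1)$ plus the marked weight arriving at $i$. Then \eqref{eq:inv} holds at time $s+1$. Write
\[
X(s+1)=W(s)X(s)+\xi(s).
\]
Under either rule, each token moves from $j$ to $i$ with probability $w_{ij}(s)$. Hence $\xi_i(s)$ is the marked weight arriving at $i$ minus its conditional expectation, and $e^T\xi(s)=0$.

If round $s$ is not good, define $X(s+1)=W(s)X(s)$ and $\xi(s)=0$, and regard all marked weights as zero.

Now fix $i$ and $1\leq t\leq\tau$. With the notation of Lemma~\ref{lem:var},
\begin{equation}\label{eq:decomp}
X_i(t)-\mu=\phi_0^TX(0)+S,\qquad S=\sum_{s=0}^{t-1}\phi_{s+1}^T\xi(s).
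\end{equation}
The first term has absolute value at most $\Gamma\Lambda\rho^t\leq\delta_t/2$. We claim that
\begin{equation}\label{eq:claim}
\Pr(|S|\geq\delta_t/2)\leq2\exp(-\lambda).
\end{equation}
Given this, a union bound over $i$ and $t$ shows that round $\tau$ is good with the required probability. The proposition then follows from \eqref{eq:inv}.

\emph{Step 2: Proof of \eqref{eq:claim} under (I).} Reveal the destinations one token at a time. A token of marked weight $a'$ that moves from $j$ to $l$ in round $s$ contributes $a'(\phi_{s+1}(l)-\phi_s(j))$ to $S$. This contribution has conditional mean zero and conditional variance $a'^2V_{j,s}$. Its absolute value is at most
\[
2\Gamma\rho^{t-s-1}q_s\leq2\Gamma q_{t-1}\leq 4\Gamma\delta_t/K=:R .
\]
By Lemma~\ref{lem:trim}, the squares of the marked weights at one region sum to at most $7\delta_sq_s=7\delta_s^2/K$. By \eqref{eq:var} with $r=0$, the conditional variances therefore sum to at most $V=28\Gamma^2\delta_t^2/((1-\alpha)K)$. For $x=\delta_t/2$, condition \eqref{eq:KI} gives
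\[
\frac{x^2}{2V+2Rx/3}\geq\frac{(1-\alpha)K}{4\cdot58\,\Gamma^2}\geq\lambda .
\]
Inequality \eqref{eq:freedman} yields \eqref{eq:claim}.

\emph{Step 3: Proof of \eqref{eq:claim} under (B).} Consider region $j$ in round $s$. Let $x_1,\dots,x_d$ be the marked weights of its bundles, minus their average. The marked weight of a bundle is a convex combination of its weights of criticality below $\zeta$ and at most $\zeta$, with the same coefficients for all bundles of $j$. Lemma~\ref{lem:deal} therefore gives $|x_h|\leq4q_s$.

If bundle $h$ goes to region $l_h$, it contributes $x_h$ to $\xi_{l_h}(s)$. Since $W(s)$ is row-stochastic, exactly $d$ ports lead to each region, so $\|\xi(s)\|_\infty\leq4dq_s$. Also, $\phi_{s+1}^T\xi(s)=[\Phi(t,s+1)\xi(s)]_i$ is a convex combination of the entries of $\xi(s)$. Hence the rounds $s\geq t-r$ contribute to $S$ at most
\begin{equation}\label{eq:recent}
4dr\rho^{-\alpha r}\delta_t/K
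\end{equation}
in absolute value.

For the earlier rounds, if there are any, reveal the bijections one region at a time. Since $\sum_hx_h=0$, region $j$ contributes $\sum_hx_h(\phi_{s+1}(l_h)-\phi_s(j))$. This has conditional mean zero. For every bijection, $\sum_h(\phi_{s+1}(l_h)-\phi_s(j))^2=dV_{j,s}$, so Cauchy--Schwarz bounds the contribution by $4dq_s\sqrt{V_{j,s}}$. By \eqref{eq:azuma} and \eqref{eq:var}, except with probability $2\exp(-\lambda)$, the earlier rounds contribute less than
\begin{equation}\label{eq:old}
12d\,\Gamma\rho^{(1-\alpha)r}\sqrt{\lambda/(1-\alpha)}\;\delta_t/K
\end{equation}
in absolute value. By \eqref{eq:KB}, the sum of \eqref{eq:recent} and \eqref{eq:old} is at most $\delta_t/2$. \done

\subsection{Proof of Theorem \ref{thm:upper}}
Apply Proposition~\ref{prop:track} to $(P',\tau)=(P,T)$, and to each pair $(P\pm\eps_t,t)$ with $0\leq t\leq T$ whose first entry lies in $(0,f(1)]$. The failure probabilities sum to at most $6nT^2\exp(-\lambda)$. Suppose that none of these applications fails.

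The choice $P'=P$ gives $F_j(z^*,t)>-\delta_t$ and $F_j(z^*-,t)<\delta_t$. Since $F_j(\cdot,t)$ is nondecreasing, $\zl_j(t)\leq z^*\leq\zu_j(t)$. The choice $P'=P+\eps_t$ has $\mu=2\delta_t$ and gives $F_j(Q(P'),t)>\delta_t$, so $\zu_j(t)\leq Q(P+\eps_t)$. The choice $P'=P-\eps_t$ gives $F_j(Q(P')-,t)<-\delta_t$, so $\zl_j(t)\geq Q(P-\eps_t)$. If $P'\notin(0,f(1)]$, then $Q(P')$ is infinite and the corresponding inequality is trivial. This proves \eqref{eq:bracket}. Since $Q(P-\eps_t)=z^*$ when $\eps_t<\eps^*$, part (a) follows.

For part (b), Lemma~\ref{lem:trim} bounds the number of fragments, so it remains to count whole tokens. Under (B), suppose that every region has at most $d\lceil k/d\rceil$ of them, as is true initially. Then each bundle has at most $\lceil k/d\rceil$, and each region receives $d$ bundles. The bound therefore persists, and it is less than $k+d$.

Under (I), attach to each load an independent random walk with transition probabilities $w_{ij}(t)$, started at its region. Use this walk to route its token for as long as the token is present and whole. The number $N$ of walks at region $i$ at time $t$ is a sum of independent indicators, with mean $\sum_j\Phi_{ij}(t,0)|\LL_j|\leq k$. Thus $\E\exp(N)\leq\exp(2k)$, and
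\[
\Pr(N\geq2k+K)\leq\exp(-K)\leq\exp(-\lambda).
\]
A union bound adds at most $nT\exp(-\lambda)$ to the failure probability, for a total of at most $7nT^2\exp(-\lambda)=\beta$. \done

\subsection{Proof of Theorem \ref{thm:lower}}
Throughout, $n$ is sufficiently large in terms of $\Delta$. Set
\[
m=\lfloor b\log^5n\rfloor-1,\qquad h=\Big\lfloor\frac{\log n}{2\log(3m)}\Big\rfloor,\qquad D=\Big\lfloor\frac{\log n}{2\log\Delta}\Big\rfloor .
\]
Then $3m\leq n^{1/4}$, so $h\geq2$ and $(h-1)D=\Omega(\log^2n/\log(b\log n))$. We construct a random instance on which every deterministic algorithm with $(h-1)D$ rounds succeeds with probability $o(1)$. Averaging over the random bits of an algorithm then proves the theorem.

\emph{Step 1: The instance.} A ball of radius $D-1$ has at most $\Delta^D\leq\sqrt n$ vertices. A greedy choice therefore gives at least $\sqrt n$ regions at pairwise distance at least $D$. There are at most $2m^h\leq\sqrt n$ strings over $[m]$ of length at most $h$, and we identify each string with a different one of these regions. All other regions have no loads. Strings of length $h$ are \emph{leaves}, and shorter strings are \emph{inner}. Each inner region $u$ receives an independent, uniformly random function $g_u:[m]\to[m]$.

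For $i\in[m]$ and $0\leq s<h$, define
\[
M_h=m,\quad R_h(i)=i,\qquad M_s=3mM_{s+1},\quad R_s(i)=(3i-1)M_{s+1}.
\]
For each string $u$ of length $s$, we build an ordered list $B_u$ of loads with total size $M_s$. For a leaf, $B_u$ consists of $m$ unit loads owned by $u$. For an inner string, $B_u$ consists of $B_{u1},\dots,B_{um}$ in order, with one load owned by $u$ before the first list, between consecutive lists, and after the last list. These $m+1$ loads are sized so that the total size preceding $B_{ui}$ within $B_u$ is
\begin{equation}\label{eq:offset}
R_s(i)-R_{s+1}(g_u(i)).
\end{equation}
This integer lies in $[(3i-2)M_{s+1},(3i-1)M_{s+1})$. Hence the $m+1\leq k$ loads of $u$ are positive integers, and they depend only on $g_u$.

The list of the empty string has total size $m(3m)^h\leq n$. Give its $l$th load criticality $l/n$, and set $P=R_0(1)$, held by a fixed region. Neither the criticalities nor $P$ depends on the functions $g_u$. Define
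\[
i_0=1,\qquad u_s=(i_0,\dots,i_{s-1}),\qquad i_{s+1}=g_{u_s}(i_s).
\]
By \eqref{eq:offset} and induction, $P$ exceeds the total size preceding $B_{u_s}$ by exactly $R_s(i_s)$. Therefore the leaf $u_h$ must shed exactly $i_h$ of its loads.

\emph{Step 2: Epochs.} Divide time into epochs of $D$ rounds. Let $\Pi_r$ be the record of all messages sent by inner regions in the first $r$ epochs. The other regions have fixed inputs, so $\Pi_r$ determines their states after $r$ epochs. Together with $g_u$, it also determines the state of an inner region $u$.

The messages that $u$ sends during an epoch depend only on the states, at the start of that epoch, of regions within distance $D-1$. No other inner region is that close. Thus its messages in epoch $r$ are a function of $(\Pi_{r-1},g_u)$. They can be encoded in $J=\Delta D(b\lceil\log n\rceil+1)$ bits.

For $0\leq r<h$, let $Z_r=(\Pi_r,i_0,\dots,i_r)$. By the preceding paragraph, fixing $Z_r$ imposes a separate condition on each $g_u$. The functions $g_u$ are therefore conditionally independent given $Z_r$. Let $\eta_r$ be the expected total variation distance between the conditional law of $i_{r+1}$ given $Z_r$ and the uniform law on $[m]$. Then $\eta_0=0$. We show next that
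\begin{equation}\label{eq:eta}
\eta_r\leq\eta_{r-1}+\sqrt{rJ/m}\qquad(1\leq r<h).
\end{equation}

\emph{Step 3: Proof of \eqref{eq:eta}.} The string $u_r$ is determined by $Z_{r-1}$. Write $g=g_{u_r}$, and let $Y$ be the messages sent by $u_r$ in epoch $r$. Given $Z_{r-1}$, the pair $(g,Y)$ is independent of all the other functions. Those functions, together with $Z_{r-1}$, determine $i_r$ and the rest of $\Pi_r$. This has two consequences:
\begin{enumerate}[(i)]
\item the law of $g$ given $Z_r$ equals its law given $(Z_{r-1},Y)$;
\item the law of $i_r$ given $(Z_{r-1},Y)$ equals its law given $Z_{r-1}$.
\end{enumerate}
Let $\psi(i)\in[0,1]$ be the total variation distance from uniform of the law of $g(i)$ given $(Z_{r-1},Y)$. By (i) and then (ii),
\begin{equation}\label{eq:psi}
\eta_r=\E\,\psi(i_r)\leq\eta_{r-1}+\frac1m\sum_{i=1}^m\E\,\psi(i).
\end{equation}

Let $A$ consist of $u_r$ and all functions other than $g_{u_r}$. The string $u_r$ depends only on functions attached to shorter strings, so $g$ is uniform given $A$. Given $A$, the pair $(Z_{r-1},Y)$ is determined by the messages that $u_r$ sends in the first $r$ epochs, which take at most $2^{rJ}$ values. Writing $H$ for entropy in bits, we obtain
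\[
\sum_{i=1}^mH\big(g(i)\mid Z_{r-1},Y\big)\geq H(g\mid A,Z_{r-1},Y)\geq m\log m-rJ .
\]
Pinsker's inequality gives $\E\,\psi(i)^2\leq\log m-H(g(i)\mid Z_{r-1},Y)$. Hence $\sum_i\E\,\psi(i)^2\leq rJ$. By Cauchy--Schwarz, the last term of \eqref{eq:psi} is at most $\sqrt{rJ/m}$, which proves \eqref{eq:eta}.

\emph{Step 4: Conclusion.} After $h-1$ epochs, $Z_{h-1}$ determines both the leaf $u_h$ and its decision. By Step 1, a correct decision reveals $i_h$. The success probability is therefore at most
\[
\frac1m+\eta_{h-1}\leq\frac1m+\sqrt{\frac{h^3J}{m}} .
\]
Since $J=O(b\log^2n)$ and $h\leq\log n/\log m$, we have $h^3J/m=O(1/\log^3m)=o(1)$. \done

\section{APPLICATION TO EXPANDER NETWORKS}\label{sec:exp}
Suppose that the graph of each round is undirected, has maximum degree at most $\Delta$, and has second-smallest Laplacian eigenvalue at least $\nu>0$. Suppose also that the loads and shares are integers, that $\Lambda\leq n^\kappa$, and that the criticalities are multiples of $n^{-\kappa}$, for a fixed integer $\kappa\geq2$. Constants in this section may depend on $\Delta$, $\nu$, and $\kappa$.

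\begin{cor}\label{cor:exp}
With probability at least $1-1/n$, all regions can compute $z^*$ exactly
\begin{enumerate}[(a)]
\item in $O(\log n)$ rounds with messages of $O(k+\log^\alpha n)$ words, for any fixed $\alpha\in(0,1)$;
\item in $O(\log n\log\log n)$ rounds with messages of $O(k+\log\log n)$ words;
\item in $O(\log n\,(\log\log n)^2)$ rounds with one-word messages, if the graph is fixed and $k=O(1)$.
\end{enumerate}
Moreover, there is $c'>0$ such that, on a fixed graph with $b$-word messages and $\log n\leq b\leq n^{1/5}$, the optimal number of rounds for success probability $2/3$ is
\[
\Theta(\log n)\quad\text{if }1\leq k\leq c'b,\qquad\qquad \Theta\Big(\frac{\log^2n}{\log b}\Big)\quad\text{if }k\geq b\log^5n .
\]
\end{cor}

\emph{Proof:} Let $W(t)=I-L(t)/(2\Delta)$, where $L(t)$ is the Laplacian. Assumption~\ref{as:net} holds with $\Gamma=1$ and $\rho=\max\{1/2,1-\nu/(2\Delta)\}$, and rule (B) applies with $d=2\Delta$. Take $\alpha$ fixed for (a), and $\alpha=1/\log\log n$ for (b).

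Let $\beta=1/n$, and let $T$ be the least integer with $\eps_T<1$. Then $T=O(\alpha^{-1}\log n)$ and $\lambda=\Theta(\log n)$. Choose $r=\lceil\ln\lambda/(2\ln(1/\rho))\rceil$, so that $\rho^r\sqrt\lambda\leq1$ and $\rho^{-\alpha r}\leq2\lambda^{\alpha/2}$. Condition \eqref{eq:KB} then holds with $K=O(\lambda^{\alpha/2}\log\lambda)$. This is $O(\log^\alpha n)$ in (a) and $O(\log\log n)$ in (b). Since $\eps^*\geq1$, Theorem~\ref{thm:upper} gives $\zl_j(T)=z^*$ for all $j$.

We next count bits. Since $\eps_T\geq1/2$, we have $q_T\geq1/(4nK)$. Each load is therefore halved at most $N=O(\log n)$ times in succession, and a token occupies $O(1)$ words. Each transmitted scalar is an integer multiple of $2^{-N}d^{-T}$. Its absolute value is at most $f(1)+\sum_j|p_j|$, because mixing does not increase $\|y\|_1$ and trimming adds at most $f(1)$ in total. It thus occupies $O(1/\alpha)$ words. This proves (a) and (b). On a fixed graph, each round of (b) can be carried out in $O(\log\log n)$ one-word rounds when $k=O(1)$, which proves (c).

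For $k\leq c'b$, the upper bound follows from (a). For the lower bound, take $P=2$ and two regions at distance $\Omega(\log n)$. The first has one load of criticality $0$ and size $1$ or $2$. The second has a unit load of criticality $1$, which must be shed exactly when the first load has size $1$. The second region cannot decide with probability $2/3$ in both cases before hearing from the first.

For $k\geq b\log^5n$, the lower bound is Theorem~\ref{thm:lower}. The upper bound is the usual multiway search. Run linear consensus in parallel at $\Theta(b)$ evenly spaced candidate criticalities. By \eqref{eq:bench}, after $O(\log n)$ rounds every region recovers the integers $f(z)-P$ by rounding. The candidate set shrinks by a factor $\Theta(b)$, so $O(\log n/\log b)$ repetitions suffice. \done

\section{CONCLUSIONS}\label{sec:concl}
When a message can carry one load table and a few extra entries, the shedding threshold can be found at essentially the rate at which linear consensus evaluates the CCF at a single point. On expanders this is optimal. With tables only polylogarithmically larger than messages, repeated averaging becomes optimal there instead. We do not claim optimality on slowly mixing networks, where linear consensus may itself be slower than other methods. Two questions remain open: the round complexity for $c'b<k<b\log^5n$, and whether $O(k)$ words suffice for $O(\log n)$ rounds on every time-varying expander.

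\appendix
\emph{Proof of Lemma~\ref{lem:trim}:} Splitting does not change $F_j$. The sums $\sigma_l$ increase, so the tokens trimmed below form a prefix $1,\dots,l_0$, and those trimmed above form a disjoint suffix $l_1+1,\dots,N$. If $l$ tokens have criticality at most $z$, then $F_j(z,t)=\sigma_l$ and $\tilde F_j(z,t)=\sigma_{l'}$, where $l'$ is the point of $[l_0,l_1]$ nearest to $l$. If $l<l_0$, both values are at most $\sigma_{l_0}\leq-3\delta_t$. If $l>l_1$, both are at least $\sigma_{l_1}\geq3\delta_t$. Otherwise they are equal.

For each remaining token, the interval $(\sigma_{l-1},\sigma_l]$ lies in $[-3\delta_t-q_t,3\delta_t+q_t]$. These intervals are disjoint, so the total weight is at most $6\delta_t+2q_t\leq7\delta_t$. A fragment created in round $s\leq t$ weighs more than $q_s/2\geq q_t/2$. Hence there are at most $14K$ fragments. \done

\smallskip
\emph{Proof of Lemma~\ref{lem:deal}:} First consider only the whole tokens. Sort them by criticality and cut the list into consecutive groups of $d$, padding the last group with zero weights. Process the groups in order. Give one token to each bundle, with heavier tokens going to currently lighter bundles.

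Suppose that two bundles have weights $x\leq x'\leq x+q$ and receive weights $a\geq a'$, respectively. Their new difference $(x'-x)-(a-a')$ lies in $[-q,q]$. By induction, any two bundles differ by at most $q$ after each group. They therefore differ by at most $2q$ on any prefix of the list. Each bundle receives at most $\lceil N_0/d\rceil$ tokens. Divide the fragments in the same way, starting from empty bundles, and merge the two divisions. \done

\smallskip
\emph{Proof of Lemma~\ref{lem:var}:} The bound on $\|\phi_s\|_2$ restates Assumption~\ref{as:net}. The recursion follows from $\Phi(t,s)=\Phi(t,s+1)W(s)$ and $e^TW(s)=e^T$. Put $v_s=\|\phi_s\|_2^2$. Since $W(s)$ is doubly stochastic,
\[
\sum_jV_{j,s}=\sum_{j,l}w_{lj}(s)\phi_{s+1}(l)^2-\sum_j\phi_s(j)^2=v_{s+1}-v_s .
\]
Let $t'=t-r$. Summation by parts and $v_s\leq\Gamma^2\rho^{2(t-s)}$ give
\begin{align*}
\sum_{s=0}^{t'-1}\delta_s^2(v_{s+1}-v_s)
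&\leq\delta_{t'-1}^2v_{t'}+\sum_{s=1}^{t'-1}(\delta_{s-1}^2-\delta_s^2)v_s\\
&\leq\Gamma^2\rho^{2r}\delta_{t'-1}^2\Big(1+(1-\rho^{2\alpha})\sum_{l\geq1}\rho^{2(1-\alpha)l}\Big)\\
&=\Gamma^2\rho^{2r}\delta_{t'-1}^2\Big(1+\frac{1-\rho^{2\alpha}}{\rho^{-2(1-\alpha)}-1}\Big).
\end{align*}
In the last fraction, the numerator is at most $2\alpha\ln(1/\rho)$ and the denominator is at least $2(1-\alpha)\ln(1/\rho)$. The factor in parentheses is thus at most $1/(1-\alpha)$. Finally, $\rho\geq1/2$ implies $\delta_{t'-1}\leq2\rho^{-\alpha r}\delta_t$, which gives \eqref{eq:var}. \done

\end{document}
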